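# Privacy of Observation Matrices in Distributed Estimation: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a sensor network can estimate a parameter over public links without disclosing how each sensor observes it. Each sensor holds a private observation matrix, or more generally a smooth nonlinear observation map, from a public candidate set. The answer is a rank condition on the Jacobians, called sequential observability. When it holds, an algorithm with 1 bit per link per time step converges almost surely at the rate $k^{-1/2}$ up to logarithmic factors, and its entire transcript is arbitrarily close to being independent of the maps. When it fails, every consistent protocol, at any data rate, lets an eavesdropper discard candidates with certainty until the remaining ones satisfy the condition. This also determines the least possible leakage under every continuous posterior-based privacy metric. For nonlinear maps, the results hold near generic parameter values. For matrices, the criterion is global and covers arbitrary candidate sets.

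## I. Introduction

In distributed estimation, sensors that individually observe only part of a parameter recover all of it by communicating [3]. The observation model of a sensor is often sensitive. In localization it contains the sensor's position. In power systems it contains the network data needed to construct undetectable false-data attacks [4].

Ke, Wang and Zhang [1] protect the *observations*. Their 1-bit algorithm converges almost surely, while the Fisher information leaked about the $k$-th observation tends to zero. A Cramér–Rao theory for the privacy of observations is developed in [2]. The conclusion of [1] asks how the *observation matrices* can be protected.

For distributed linear equations, [5] shows that an eavesdropper can reconstruct the local equations from two standard solvers. The remedies in [6], [7] rely on communication that the adversary does not see. The impossibility of exact differentially private consensus [8] rests on the dependence of the output on the secret. That argument does not apply here, because the parameter is the same whichever matrices are used.

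The closest general theory is that of private computation. Kushilevitz [9] and Beaver [10] show that a two-party function on a finite domain is privately computable exactly when it can be decomposed by successive announcements that reveal nothing beyond the output. Statistical versions are proved in [11], [12]. The criterion below is inspired by this decomposition, but differs from it in both directions. Disclosure can be unavoidable although every finite subproblem is perfectly private (Example 3). Protection can be possible although no exact first announcement exists (Example 4).

This paper answers three questions. For which networks can the observation models be protected? What does the eavesdropper learn in the other networks? How small can that leakage be made? The main contributions are as follows.

1. A necessary and sufficient condition is established (Theorem 4). It applies to any number of sensors, to vector and redundant observations, and to nonlinear maps.
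2. Under the condition, a 1-bit algorithm achieves arbitrarily small leakage over the infinite horizon and a nearly parametric rate (Theorems 1 and 2).
3. For every consistent protocol, the eavesdropper's posterior is almost surely supported on a sequentially observable set (Theorem 3). For scalar sensors in general position in $\mathbb R^n$, at least $n-1$ sensors are identified exactly.
4. The least leakage is approached by first negotiating such a set without using data, and then running the algorithm (Theorem 5).

Section II formulates the problem. Sections III–V design and analyze the algorithm. Section VI proves the converse, and Section VII derives the optimal leakage. Section VIII gives examples, and Section IX concludes.

**Notation.** $\nabla h$ is the Jacobian matrix of $h$. $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and relative entropy. $e^{uX}$ is the flow of a vector field $X$. $C$ denotes constants that may change between occurrences.

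## II. Preliminaries and problem formulation

### A. Network and observation model

Sensor $i\in\{1,\dots,N\}$ observes
$$y_{i,k}=h_i(\theta)+w_{i,k}\in\mathbb R^{m_i},\qquad k\ge1,$$
where $\theta$ lies in an open subset of $\mathbb R^n$. The $C^\infty$ map $h_i$ is known only to sensor $i$ and belongs to a public set $\mathcal H_i$. The *linear case* is $h_i(\theta)=H_i\theta$ on $\mathbb R^n$.

Write $h=(h_1,\dots,h_N)\in\mathcal H=\prod_i\mathcal H_i$. A *box* is a nonempty product $F=\prod_iF_i\subseteq\mathcal H$. The sets $\mathcal H_i$ are finite, except in Corollary 1 and Example 1.

**Assumption 1.** The undirected communication graph is driven by an irreducible finite Markov chain, which does not depend on $\theta$, $h$ or the observations. The union of its topologies is connected.

**Assumption 2.** The observation streams of different sensors are independent. The law of the $i$-th stream is a Borel function of $h_i$ and $h_i(\theta)$.

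**Assumption 3.** The $w_{i,k}$ have zero mean, are uncorrelated in $k$, and have uniformly bounded variances.

**Remark 1.** Assumption 2 covers additive noise with a fixed law, random sensor failures, and noiseless observations. Assumption 3 is needed only for the algorithm.

### B. Protocols and privacy metric

A *protocol* produces an infinite transcript $S$ of symbols from countable alphabets. The speaker of each symbol is determined by the preceding symbols. A sensor's symbols and estimates are Borel functions of its map, its stream, its independent private coins and the symbols so far. Graph states and public coins are announced by a dummy speaker $0$. No bound on the data rate is imposed.

Sensor $j$ is *consistent at* $\theta$ if its estimates converge to $\theta$ in probability for every $h\in\mathcal H$. The eavesdropper sees $S$ and knows $\theta$, the intended output.

Let $P_{\theta,h}$ be the law of $S$, and let $P_{\theta,h}(s)$ be the probability that $S$ begins with the string $s$. By independence,
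$$P_{\theta,h}(s)=q_0(s)\prod_{i=1}^Nq_i\big(s\mid h_i,h_i(\theta)\big),\tag{1}$$
where $q_i$ is the probability that the stream and coins of speaker $i$ are compatible with $s$. Appending a symbol changes only the speaker's factor.

**Definition 1.** A protocol is *$\delta$-private at* $\theta$ if $\mathrm{TV}(P_{\theta,h},P_{\theta,\tilde h})\le\delta$ for all $h,\tilde h\in\mathcal H$. The *overlap* of a finite box $F$ is
$$\omega_F(\theta)=\lim_{t\to\infty}\sum_{|s|=t}\min_{h\in F}P_{\theta,h}(s).$$

**Remark 2.** The overlap is the mass of the largest measure below all $P_{\theta,h}$, $h\in F$. It vanishes exactly when the eavesdropper can always name a member of $F$ that is almost surely false. Thus positive overlap is a very weak privacy requirement, whereas $\delta$-privacy is a very strong one.

### C. Sequential observability

**Definition 2.** A box $F$ is *sequentially observable at* $\theta$ if there are an orthonormal basis $v_1,\dots,v_n$ and sensors $i_1,\dots,i_n$ such that, for every $l$ and every $h_{i_l}\in F_{i_l}$,
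$$v_l=\nabla h_{i_l}(\theta)^\top c_l+\sum_{p<l}u_{lp}v_p\tag{2}$$
for some coefficients $c_l,u_{lp}$. The coefficients may depend on $h_{i_l}$, but the basis may not.

In the linear case, this says that sensor $i_l$ can compute $v_l^\top\theta$ from the earlier coordinates and its own mean observation, whichever matrix it holds.

To test the condition, let $i(r)$ run cyclically through the sensors, and set
$$W_0=\mathbb R^n,\qquad W_r=\sum_{f\in F_{i(r)}}\big(W_{r-1}\cap\ker\nabla f(\theta)\big),\qquad W=W_{nN}.\tag{3}$$

**Definition 3.** A point is *regular* if, for every box $F$, the following spaces have constant dimension near it:

- the spaces $W_r$ and $W_{r-1}\cap\ker\nabla f$ in (3), for $r\le(n+1)N$;
- the spans of the Lie brackets of length at most $p$ of sections of $W$, for $p\le n+1$.

Each requirement is a constant-rank condition on a smooth matrix function once the previous ones hold. Hence the regular points form an open dense set. For real analytic maps this set has full measure. In the linear case every point is regular.

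**Proposition 1.** $W$ is the largest subspace satisfying
$$W=\sum_{f\in F_i}\big(W\cap\ker\nabla f(\theta)\big)\quad\text{for every }i.\tag{4}$$
The box $F$ is sequentially observable at $\theta$ if and only if $W=0$. If this holds at a regular point, then (2) holds on a ball around it with fixed $i_l$, smooth $v_l$ and bounded coefficients.

*Proof.* The $W_r$ decrease. Each cycle either lowers the dimension or shows that (4) holds, so $W$ satisfies (4). By induction, every solution of (4) lies in every $W_r$.

Suppose (2) holds and $v_1,\dots,v_{l-1}\perp W$. Then $v_l$ is orthogonal to each summand in (4) with $i=i_l$, so $v_l\perp W$. Hence $W=0$.

Conversely, let $W=0$, and concatenate orthonormal bases of the spaces $W_{r-1}\cap W_r^\perp$. For $f\in F_{i(r)}$, such a space lies in
$$(W_{r-1}\cap\ker\nabla f)^\perp=W_{r-1}^\perp+\operatorname{im}\nabla f^\top ,$$
which gives (2). Near a regular point these spaces have constant dimension. The bases can therefore be chosen smoothly, and the minimum-norm coefficients are continuous. ∎

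### D. Problem of interest

The aim is to decide when consistency is compatible with privacy of $h$, to achieve both with 1-bit messages whenever possible, and otherwise to minimize the leakage.

## III. Privacy-preserving algorithm design

Let $\mathcal H$ be sequentially observable at a regular point $\theta^*$. Let $\Theta_0$ be a closed ball of radius $r\le1$ around $\theta^*$ on which Proposition 1 applies, and let $\Pi$ be the projection onto it. In the linear case, take $\Theta_0=\mathbb R^n$. Given $\Lambda\ge1$, set
$$\sigma_{l,m}=(\Lambda m)^l\,2^{-m/2},\qquad 0\le l\le n .$$

**Algorithm 1.** Set $x_1=\theta^*$. Round $m\ge1$ starts no earlier than time $2^m$ and uses the mean $\bar y_{i,m}$ of the first $2^m$ observations.

- **Privacy preservation.** For $l=1,\dots,n$ in turn, sensor $i_l$ solves (2) at $x_m$, draws $\xi_{l,m}\sim\mathcal N(0,\sigma_{l,m}^2)$, and forms
$$z_{l,m}=c_l^\top\big(\bar y_{i_l,m}-h_{i_l}(x_m)\big)+\sum_{p<l}u_{lp}\hat z_{p,m}+\xi_{l,m},\qquad \hat z_{l,m}=2^{-m}\lfloor2^mz_{l,m}\rfloor .$$
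- **Transmission.** It encodes $(l,m,2^m\hat z_{l,m})$ as a self-delimiting packet of logarithmic length that begins with $1$. Packets are forwarded along a fixed spanning tree of the union graph, in order of arrival, with one bit per active link per time step. Idle links carry $0$.
- **Estimate update.** Every sensor computes $x_{m+1}=\Pi\big(x_m+\sum_l\hat z_{l,m}v_l(x_m)\big)$. Its estimate $\hat\theta_{i,k}$ is the latest iterate it has at time $k$.

**Remark 3.** A private coefficient influences a message only by multiplying a small error. The noise grows with $l$ so that it masks the errors of all earlier coordinates.

Put $e_{l,m}=\hat z_{l,m}-v_l(x_m)^\top(\theta-x_m)$, and let $\bar w_m$ stack the averaged noises. For $\theta\in\Theta_0$, (2) and Taylor's formula give
$$z_{l,m}=v_l(x_m)^\top(\theta-x_m)+b_{l,m}+\xi_{l,m},\tag{5}$$
$$|b_{l,m}|\le C\Big(\|\bar w_m\|+M\|\theta-x_m\|^2+\sum_{p<l}|e_{p,m}|\Big),\qquad \|x_{m+1}-\theta\|\le\sum_l|e_{l,m}|.\tag{6}$$
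Here $M$ bounds the second derivatives, so $M=0$ in the linear case. The constants do not depend on $\Lambda$ or on small $r$.

## IV. Privacy analysis

**Theorem 1.** Suppose Assumptions 1–3 hold. For every $\delta>0$, if $\Lambda$ is large enough and then $r$ is small enough, Algorithm 1 is $\delta$-private at every $\theta\in\Theta_0$.

*Proof.* Let $P^0_\theta$ be the transcript law obtained by setting every $b_{l,m}=0$ in (5). It does not depend on $h$. In this reference process $|e_{l,m}|\le|\xi_{l,m}|+2^{-m}$, so $\mathbb E^0e_{l,m}^2\le C\sigma_{l,m}^2$. In the nonlinear case, $\|\theta-x_m\|\le2r$ and (6) also give $\mathbb E^0\|\theta-x_m\|^4\le Cr\sigma_{n,m}^3$.

Given the observations, $b_{l,m}$ is a function of the earlier $z$'s. Evaluating it on the reference process and averaging over the observations yields
$$\mathbb E^0b_{l,m}^2\le C\big(\sigma_{l-1,m}^2+M^2r\sigma_{n,m}^3\big).$$
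The transcript is a function of the $z$'s and the graph process. By data processing, convexity and the chain rule,
$$\mathrm{KL}(P^0_\theta\,\|\,P_{\theta,h})\le\sum_{l,m}\frac{\mathbb E^0b_{l,m}^2}{2\sigma_{l,m}^2}\le C\big(\Lambda^{-2}+M^2r\Lambda^{3n}\big).\tag{7}$$
Pinsker's inequality and the triangle inequality complete the proof. ∎

**Remark 4.** The observations are protected too. Given the other observations, the Fisher information of $S$ about $y_{i,k}$ has norm at most
$$C\sum_{m:\,2^m\ge k}4^{-m}\sigma_{1,m}^{-2}=O\big(1/(k\ln^2k)\big).$$

## V. Convergence analysis

**Theorem 2.** Suppose Assumptions 1–3 hold and $r$ is small enough. For all $\theta\in\Theta_0$, $h\in\mathcal H$ and $i$, Algorithm 1 satisfies
$$\hat\theta_{i,k}-\theta=O\big((\ln k)^{n+1}/\sqrt k\big)\quad\text{a.s.}$$

*Proof.* Let $\eta_m=\|\bar w_m\|+\sum_l|\xi_{l,m}|+2^{-m}$. Since $\mathbb E\eta_m^2=O(m^{2n}2^{-m})$, the series $\sum_m2^mm^{-2n-2}\eta_m^2$ converges almost surely. By (5), (6) and induction on $l$,
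$$\|x_{m+1}-\theta\|\le CM\|x_m-\theta\|^2+C\eta_m\le\tfrac12\|x_m-\theta\|+C\eta_m .$$
Hence $x_m-\theta=O(m^{n+1}2^{-m/2})$ almost surely.

It follows that packets of round $m$ have $O(m)$ bits, so the first $m$ rounds need $O(m^2)$ bit transmissions. By Assumption 1 and the Borel–Cantelli lemma, for all large $k$ each tree edge is active at least once in $[k,k+C\ln k]$. From time $2^m$ until round $m$ is complete, some packet is waiting for transmission. Therefore round $m$ is complete by time $2^m+O(m^3)\le2^{m+1}$ for all large $m$. ∎

## VI. Disclosure analysis

The next theorem is the main result. It concerns arbitrary protocols.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and fix any protocol. The following hold for almost every regular $\theta$ at which some sensor is consistent.

i) Every box $F$ that is not sequentially observable at $\theta$ has $\omega_F(\theta)=0$.

ii) Under any product prior on $\mathcal H$, the support of the posterior of $h$ given $\theta$ and $S$ is almost surely a box that is sequentially observable at $\theta$.

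*Proof.* i) There are finitely many boxes and sensors. If the claim fails, there are $F$, $j$ and a set $E^*$ of regular points with positive measure on which $W\ne0$, $\omega_F>0$ and sensor $j$ is consistent.

*Step 1: geometry.* Pass to a small open set that meets $E^*$ in positive measure and on which $W$ has constant rank $d\ge1$. By (4) and regularity, we may assume that each sensor $i$ has a smooth frame $X_{i,1},\dots,X_{i,d}$ of $W$ there, together with maps $h_{i,a}\in F_i$ such that
$$\nabla h_{i,a}\,X_{i,a}=0.\tag{8}$$
The brackets of $W$ generate an involutive distribution of constant rank. By the Frobenius and Fubini theorems, one of its local leaves meets $E^*$ in positive leaf measure. We work on this leaf, where Fact B.2 applies.

*Step 2: localization.* For a string $\sigma$ and an integer $m$, let $E_{\sigma,m}$ be the set of $\theta\in E^*$ such that

- $P_{\theta,h}(\sigma)>0$ for all $h\in F$, and
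- the laws $P_{\theta,h}(\cdot\mid\sigma)$, $h\in F$, have overlap at least $1-1/m$.

These are countably many Borel sets. By Fact B.2 ii), some $\theta_0\in E^*$ is a density point of each of them that contains it.

Lemma B.2 at $\theta_0$ gives a probability space $(B,\mu)$, constants $L,\beta$, and an $(L,\beta)$-connected line system for every small $\rho$. Under the chart $\Delta_\rho$, its $(i,a)$-lines lie on integral curves of $X_{i,a}$. Let $\lambda$ be the corresponding constant of Lemma A.4, and take $m>1/\lambda$. By Lemma A.1, $\theta_0\in E_{\sigma,m}$ for some $\sigma$. For small $\rho$, the set $E=B\cap\Delta_\rho^{-1}(E_{\sigma,m})$ satisfies $\mu(E)\ge1-\lambda$.

*Step 3: contradiction.* By (1) and (8), the laws $P_{\Delta_\rho(x),h}(\cdot\mid\sigma)$, $x\in E$, satisfy the hypotheses of Lemma A.4. That lemma gives distinct $\theta,\theta'\in E^*$ on one integral curve of $X_{j,1}$ such that $P_{\theta,h}$ and $P_{\theta',h}$ are not mutually singular for any $h\in F$. Choose $h$ with $h_j=h_{j,1}$. Then $h_j(\theta)=h_j(\theta')$ by (8), which contradicts Lemma A.2.

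ii) By (1), the posterior after finitely many symbols is a product measure. So is its almost sure limit, whose support is therefore a box. On the event that this box equals $F$, every $P_{\theta,h}$ with $h\in F$ has positive density with respect to the prior mixture. If the event has positive probability, then $\omega_F(\theta)>0$. Now apply i). ∎

**Theorem 4.** Suppose Assumptions 1–3 hold and $\theta^*$ is regular. The following are equivalent.

a) $\mathcal H$ is sequentially observable at $\theta^*$.

b) For every $\delta>0$, some 1-bit protocol is $\delta$-private, and converges almost surely at all sensors, throughout a neighbourhood of $\theta^*$.

c) Some protocol has a consistent sensor and $\omega_{\mathcal H}>0$ throughout a neighbourhood of $\theta^*$.

*Proof.* Theorems 1 and 2 show that a) implies b). A $\delta$-private protocol has $\omega_{\mathcal H}\ge1-|\mathcal H|\delta$, so b) implies c). If a) fails, it fails on a neighbourhood of regular points, and Theorem 3 excludes c). ∎

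**Corollary 1.** Consider the linear case with arbitrary nonempty sets $\mathcal H_i$, under Assumptions 1–3.

i) If $\mathcal H$ is sequentially observable, Algorithm 1 converges for all $\theta\in\mathbb R^n$, and every finite box has positive overlap. If the coefficients in (2) are bounded over $\mathcal H$, the algorithm is $\delta$-private for large $\Lambda$.

ii) Otherwise, fix any protocol. At almost every $\theta$ where a sensor is consistent, there are $H,\tilde H$ differing at one sensor and an event $A$ with
$$P_{\theta,H}(A)\ge\frac1{Nn},\qquad P_{\theta,\tilde H}(A)=0.$$
Thus $(\varepsilon,\delta)$-differential privacy of the matrices fails for all $\varepsilon<\infty$ and $\delta<1/(Nn)$.

*Proof.* i) The proofs of Theorems 1 and 2 apply with constants depending on the coefficients. By (7), $P_\theta^0\ll P_{\theta,H}$ for every $H$, which gives positive overlap.

ii) The criterion $W=0$ in Proposition 1 does not require finiteness. By (4), we can keep at most $n$ matrices per sensor and obtain a box $F$ that is not sequentially observable. Put the uniform prior on $F$ and fix $H\in F$. By Theorem 3 ii), $P_{\theta,H}$-almost surely some $\tilde H_i\in F_i\setminus\{H_i\}$ has posterior probability zero. There are fewer than $Nn$ such candidates, so one of these events has probability at least $1/(Nn)$. That event is null when $H_i$ is replaced by $\tilde H_i$. ∎

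**Remark 5.** Suppose every $\mathcal H_i$ is open and $m_i<n$. Any open set of $m_i\times n$ matrices has kernels that span $\mathbb R^n$, so ii) applies to each member of a countable base of open boxes. Hence $H\mapsto P_{\theta,H}$ is nowhere continuous in total variation, for almost every $\theta$ where a sensor is consistent. If the root likelihoods are $C^1$ in $H$, a bound on the Fisher information would imply Lipschitz continuity. So the metric of [1], applied to $H$, cannot be bounded uniformly in time on any open set.

## VII. Trade-off between privacy and convergence

Fix a regular point $\theta^*$ at which $\bigcap_i\ker\nabla h_i=0$ for every $h\in\mathcal H$. This is the usual cooperative observability condition, and it makes every singleton box sequentially observable.

Fix also a product prior and a continuous function $\psi$ on distributions over $\mathcal H$. The *leakage* of a protocol is $\mathbb E\psi(\pi)$, where $\pi$ is the final posterior. Mutual information and the probability of guessing $h$ are examples.

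A *negotiation* is a protocol with finitely many symbols that uses no observations and always ends with a posterior support that is sequentially observable at $\theta^*$. Let $\psi^*$ be the infimum of the leakage over negotiations.

**Theorem 5.** Suppose Assumptions 1–3 hold. Every protocol has leakage at least $\psi^*$ at almost every $\theta$ near $\theta^*$ where a sensor is consistent. For every $\delta>0$, some 1-bit protocol has leakage at most $\psi^*+\delta$ and the rate of Theorem 2 throughout a neighbourhood of $\theta^*$. In the linear case both statements hold on $\mathbb R^n$.

*Proof.* Near $\theta^*$, the collection of sequentially observable boxes does not change. Fix such a $\theta$ satisfying Theorem 3 ii). Let $\pi_t$ be the posterior after $t$ symbols, and let $F$ be the support of its limit $\pi$. By Lévy's zero–one law, there are sequentially observable boxes $F^t$, determined by the first $t$ symbols, with $\mathbb P(F^t=F)\to1$.

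Define a negotiation as follows. The sensors simulate the first $t$ symbols using synthetic streams generated for this $\theta$. Each then announces whether its map lies in $F^t_i$. If any answer is negative, all reveal their maps. With probability tending to one, the final posterior is $\pi_t(\cdot\mid F)$, which converges to $\pi$. Hence $\psi^*\le\mathbb E\psi(\pi)$.

For the upper bound, run a nearly optimal negotiation, transmitted by packets as in Algorithm 1. Then run Algorithm 1 for the resulting box, with privacy level $\delta'$. The second phase moves the posterior by at most $\delta'$ in expected total variation. Uniform continuity of $\psi$ completes the proof. ∎

**Remark 6.** The value $\psi^*$ does not depend on the noise, the graph or the data rate. Accepting a slower convergence rate than that of Theorem 2 does not reduce it.

## VIII. Examples

**Example 1.** Let $H_1=(a,\,0)$ and $H_2=(b,\,c)$, with private $a,b,c\in[1,2]$. The family is sequentially observable, so all three coefficients can be protected. Now allow the second entry of $H_1$ to be either $0$ or $\varepsilon>0$. Then $W=\mathbb R^2$, and disclosure is unavoidable however small $\varepsilon$ is.

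**Example 2.** Consider $N\ge n\ge2$ scalar linear sensors, and suppose any $n$ of their candidate rows are linearly independent. In a sequentially observable box, induction on (2) shows that $v_1,\dots,v_l$ span the same space as the rows of $l$ distinct sensors. For $l<n$, a second candidate for sensor $i_l$ would give $l+1$ dependent rows. Thus every consistent protocol identifies at least $n-1$ sensors exactly. Conversely, if any $n-1$ sensors publish their rows, all the others can be protected.

**Example 3.** Two noiseless sensors have candidate rows $(1,a),(1,a')$ and $(1,b),(1,b')$, with algebraically independent $a,a',b,b'$. By Example 2, one row is disclosed. Yet if $\theta$ is restricted to any finite set, it can be found with no leakage.

To see this, take $p\ge2$ points. For each sensor, join two points when one of its candidate rows does not distinguish them. If both graphs were connected, spanning trees would give $2(p-1)$ homogeneous equations for the $2(p-1)$ relative coordinates. Their determinant is an integer polynomial in the slopes. It is nonzero at $a=a'=0$, $b=b'=1$, and hence at the given slopes, so all points would coincide. Therefore some sensor's graph is disconnected. That sensor announces the component containing $\theta$, and the procedure repeats.

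**Example 4.** Let sensor 1 have the candidates $(\theta_1,\theta_3)$ and $(\theta_2,\theta_3-\theta_1\theta_2)$. Their kernels are spanned by $\partial_2$ and $\partial_1+\theta_2\partial_3$, whose bracket is $\partial_3$. So only constant functions of $\theta$ are computable under both candidates. Give sensor 2 the same maps after an invertible linear change of variables that makes both of its kernels transverse to $\{\theta_3=0\}$ at the origin. Neither sensor can begin an exact decomposition. Nevertheless $W_2=0$ near the origin, so Theorem 4 b) holds at the regular points there.

## IX. Conclusion

Sequential observability decides whether observation models can be protected in distributed estimation over public links. It also describes what the eavesdropper learns otherwise, and it determines the least leakage. The converse concerns an eavesdropper with unlimited computing power who sees every link, and sensors that share no secret key.

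Two questions are not settled here. For priors with a density, we do not prove that the eavesdropper can reconstruct a row direction. For nonlinear maps, we do not determine the least leakage over a large parameter region.

## Appendix A. Lemmas on transcripts

The first lemma is a form of merging of opinions [13].

**Lemma A.1.** Let finitely many transcript laws $P_h$ have overlap $\omega>0$. For every $\lambda>0$, there is a string $\sigma$ with all $P_h(\sigma)>0$ such that the laws $P_h(\cdot\mid\sigma)$ have overlap at least $1-\lambda$.

*Proof.* Let $\bar P$ be their average and $f_h=dP_h/d\bar P$. By martingale convergence,
$$\sum_{|\sigma|=t}P_h(\sigma)\,\big\|P_h(\cdot\mid\sigma)-\bar P(\cdot\mid\sigma)\big\|_1=\bar{\mathbb E}\big|f_h-\bar{\mathbb E}[f_h\mid S_{\le t}]\big|\to0 .$$
Also $\sum_{|\sigma|=t}\min_hP_h(\sigma)\ge\omega$. So for large $t$, some $\sigma$ with $\min_hP_h(\sigma)>0$ has $\sum_h\|P_h(\cdot\mid\sigma)-\bar P(\cdot\mid\sigma)\|_1\le\lambda$. ∎

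**Lemma A.2.** If sensor $j$ is consistent at distinct points $\theta,\theta'$ and $h_j(\theta)=h_j(\theta')$, then $P_{\theta,h}\perp P_{\theta',h}$.

*Proof.* Given a finite prefix of $S$, the stream and coins of sensor $j$ have the same conditional law under both parameters. Adjoining them to $S$ therefore does not change the total variation distance. By consistency, the distance with them adjoined is $1$. ∎

A *line system* on a Borel probability space $(B,\mu)$ consists of $Nd$ measurable partitions, indexed by $(i,a)$. Their classes are called $(i,a)$-lines. Each line carries an atomless conditional law of $\mu$, written $K_{i,a}(x,\cdot)$ for the line through $x$.

Put $\gamma=1/(2Nd)$. A Borel set $G$ is a *core* if $K_{i,a}(x,G)\ge\gamma$ for all $x\in G$ and all $(i,a)$. An *$i$-chain* is a sequence of points in which consecutive points share an $(i,a)$-line for some $a$.

For $\beta\in(0,1/2]$, the system is *$(L,\beta)$-connected* if, in every core $G$ with $\mu(G)\ge1-\beta$ and for every $i$, any two points are joined by an $i$-chain in $G$ with at most $L$ steps.

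The next lemma uses a pruning argument of the kind in [14].

**Lemma A.3.** For every Borel set $Z$ there is a largest core $G(Z)$ disjoint from $Z$, and $\mu(B\setminus G(Z))\le2\mu(Z)$.

*Proof.* Start from $B\setminus Z$ and run cyclically through the partitions. At each stage, delete what remains of every line whose remaining conditional mass is below $\gamma$. The decreasing limit $G$ is a core, and no point of a core disjoint from $Z$ is ever deleted.

A line is emptied in this way at most once. It then loses conditional mass less than $\gamma$, and it lies wholly in $B\setminus G$. So each partition accounts for deleted mass at most $\gamma\mu(B\setminus G)$. Thus $\mu(B\setminus G)\le\mu(Z)+\frac12\mu(B\setminus G)$. ∎

**Lemma A.4.** There is $\lambda=\lambda(N,L,\beta,|F|)>0$ with the following property. Take an $(L,\beta)$-connected line system, a Borel set $E$ with $\mu(E)\ge1-\lambda$, and a Borel family of transcript laws $P_{x,h}$, $x\in E$, $h\in F$. Assume:

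i) $P_{x,h}(s)=q_0(s)\prod_iq_i(s\mid h_i,x)$, all factors equal $1$ at the empty string, and each symbol changes only its speaker's factor;

ii) for each $(i,a)$, some $h_{i,a}\in F_i$ makes every $q_i(s\mid h_{i,a},\cdot)$ constant along $(i,a)$-lines in $E$;

iii) for each $x\in E$, the laws $P_{x,h}$ have overlap at least $1-\lambda$.

Then for every $(j,a)$ there are distinct $x,x'\in E$ on one $(j,a)$-line such that $P_{x,h}$ and $P_{x',h}$ are not mutually singular for any $h$.

*Proof.* Let $\bar P$ be the transcript law when $x\sim\mu(\cdot\mid E)$ and $h$ is uniform. Remove from $E$ the null set of $x$ for which some $P_{x,h}$ charges a $\bar P$-null finite string. Take $\lambda\le1/4$, and put
$$R=4^{L+1},\qquad c=R^{-N}/4 .$$

*Step 1: recoding.* We use the interval construction of arithmetic coding. After a history $s$, split $[0,1)$ into intervals $I_\alpha$ of lengths $\bar P(s\alpha)/\bar P(s)$. Having chosen $\alpha$, the speaker draws a uniform point of $I_\alpha$. It sends the binary digits of this point, at least one, until their dyadic interval $I$ lies in $I_\alpha$. This takes finitely many digits almost surely.

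The new transcript determines the old one, and is obtained from it by randomization that does not depend on $(x,h)$. So overlaps and singularity are unchanged. Up to a factor free of $(x,h)$, the speaker's factor becomes $\sum_\alpha q_i(s\alpha\mid h_i,x)\,|I\cap I_\alpha|/|I_\alpha|$. So i) and ii) persist.

Under $\bar P$ the digits are independent and fair. Consequently
$$p_t(x,h)=2^tP_{x,h}(S_{\le t})$$
is a $\bar P$-martingale with $p_t\le2p_{t-1}$. Its average $\bar p_t(x)$ over $h$ satisfies $\int_E\bar p_t\,d\mu=\mu(E)$.

*Step 2: deleting the points that leak.* Let $Z_t$ consist of $B\setminus E$ and of those $x\in E$ for which, at some time $t'\le t$,
$$\max_hp_{t'}(x,h)\ge c\quad\text{and}\quad\max_hp_{t'}(x,h)>2\min_hp_{t'}(x,h).\tag{9}$$
Fix $x\in E$, and sum over the minimal strings $s$ satisfying (9). Their cylinders are disjoint, so iii) gives
$$\bar P\Big(x\in\bigcup_tZ_t\Big)\le\frac2c\sum_s\Big(\max_hP_{x,h}(s)-\min_hP_{x,h}(s)\Big)\le\frac{2|F|\lambda}c .$$
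The cores $G_t=G(Z_t)$ decrease to a core $G_\infty$. By Lemma A.3,
$$\bar{\mathbb E}\,\mu(B\setminus G_\infty)\le\eta:=2\lambda(1+2|F|/c).\tag{10}$$
Let $\tau$ be the first $t$ at which $\mu(G_t)<1-\beta$ or $\int_{G_t}\bar p_t\,d\mu<1/4$.

*Step 3: the likelihood is nearly constant on the core.* We claim that for $t<\tau$, each $q_i(S_{\le t}\mid\cdot,\cdot)$ with $i\ge1$ is positive on $F_i\times G_t$ and varies there by a factor of at most $R$.

This is clear for $t=0$. Since $G_t\subseteq G_{t-1}$, the induction step concerns only the speaker $i$ of the $t$-th digit. As $t<\tau$, some $(x_0,h^0)\in G_t\times F$ has $p_t(x_0,h^0)\ge1/4$. For $f\in F_i$, put
$$z(f,x)=\frac{q_i(S_{\le t}\mid f,x)}{q_i(S_{\le t}\mid h_i^0,x_0)} .$$

Suppose $x\in G_t$ and $z(f,x)\ge1/R$ for some $f$. The induction hypothesis for the other sensors gives $\max_hp_t(x,h)\ge c$. Since $x\notin Z_t$, the values $z(\cdot,x)$ then lie within a factor $2$ of each other.

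In particular, $z(\cdot,x_0)\in[1/2,2]$. Follow an $i$-chain $x_0,x_1,\dots$ in $G_t$. By ii), one value of $z$ is unchanged at each step. The preceding paragraph therefore gives $z(\cdot,x_l)\in[2^{-l-1},2^{l+1}]$ for $l\le L$. Connectedness proves the claim.

Thus $p_t$ varies by a factor of at most $R^N$ on $G_t\times F$. Using $p_t(x_0,h^0)\ge1/4$, $\mu(G_t)\ge1/2$ and $\int_{G_t}\bar p_t\,d\mu\le1$, we obtain
$$c\le p_t\le2R^N\quad\text{on }G_t\times F,\qquad t<\tau.\tag{11}$$

*Step 4: the core keeps its posterior mass.* For $x\in E$, let $\zeta(x)$ be the first $t$ with $x\notin G_t$. Fix $t_0$ and put $\tau'=\min(\tau,t_0)$. If $\zeta(x)\le\tau'$, then (11) and $p_t\le2p_{t-1}$ give $\bar p_{\zeta(x)}(x)\le4R^N$. By optional stopping and (10),
$$\bar{\mathbb E}\int_{E\setminus G_{\tau'}}\bar p_{\tau'}\,d\mu=\int_E\bar{\mathbb E}\big[\bar p_{\zeta(x)}(x);\ \zeta(x)\le\tau'\big]\,d\mu(x)\le4R^N\eta .$$
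If $\tau\le t_0$ because of the second stopping condition, the inner integral on the left exceeds $1/2$. The first condition is controlled by (10). Markov's inequality, followed by $t_0\to\infty$, gives
$$\bar P(\tau<\infty)\le\eta/\beta+8R^N\eta .$$
Choose $\lambda$ so that this is at most $1/2$.

*Step 5: conclusion.* Independently of $S\sim\bar P$, draw $x\sim\mu$ and $x'\sim K_{j,a}(x,\cdot)$. With probability at least $\gamma/4$, we have $\tau=\infty$ and $x,x'\in G_\infty$. Hence for some fixed distinct $x,x'$ on one line, this event has $\bar P$-probability $\kappa>0$. By (11),
$$\sum_{|s|=t}\min\{P_{x,h}(s),P_{x',h}(s)\}\ge c\kappa$$
for all $t$ and $h$. ∎

## Appendix B. Lemmas on vector fields

Two standard facts are used.

**Fact B.1** (Chow–Rashevskii; see [15]). Suppose a family of smooth vector fields is bracket generating on a connected open set. Then any two points are joined within that set by a finite concatenation of flows, at which the map from flow times to the endpoint has full rank.

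**Fact B.2** (see [16], [17]). Let $W$ be a rank-$d$ bracket-generating distribution on a $\nu$-dimensional manifold, whose brackets up to each length span spaces of constant dimension. At every point $\theta_0$, privileged coordinates and dilations give charts $\Delta_\rho$. They are defined on any given bounded subset of $\mathbb R^\nu$ for small $\rho$, and shrink it to $\theta_0$ as $\rho\to0$. They have two properties.

i) For each smooth section $X$ of $W$, the field $X^\rho=\rho\,\Delta_\rho^*X$ converges in $C^\infty_{\rm loc}$ to a field $\hat X$, which depends linearly on $X(\theta_0)$ alone. The first $d$ components of $\hat X$ are constant and identify $W(\theta_0)$ with $\mathbb R^d$. Every other component is a polynomial in the preceding coordinates. The limit fields are bracket generating on $\mathbb R^\nu$.

ii) Almost every point $\theta_0$ of a Borel set $E$ is a *density point*: for every bounded Borel set $B$, the Lebesgue measure of $B\setminus\Delta_\rho^{-1}(E)$ tends to zero.

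Part ii) combines the ball–box theorem with Lebesgue differentiation for doubling measures [18]. In the linear case $\nu=d$, the fields are constant, and $\Delta_\rho$ is ordinary scaling.

Below, $X_{i,1},\dots,X_{i,d}$ is a frame of $W$ for each $i$. Define
$$Tf(x)=\min_i\ \max_{a,\ |u|\le1}f\big(e^{u\hat X_{i,a}}x\big).$$

**Lemma B.1.** There is a continuous $g:\mathbb R^\nu\to(0,1]$ that vanishes at infinity and satisfies $Tg\ge2g$ outside the closed unit ball.

*Proof.* Let $\chi(x)=(1-\|x\|)_+$ and $g=\sup_{m\ge0}2^{-m}T^m\chi$. Each $T^m\chi$ is continuous, compactly supported and at most $1$. Hence $g$ is continuous and vanishes at infinity. Since $T$ is monotone and positively homogeneous, $Tg\ge\sup_m2^{-m}T^{m+1}\chi$, which equals $2g$ wherever $\chi=0$.

It remains to prove $g(x)>0$. Consider a game of $m$ moves starting at $x$. At each move an opponent names $i$, and we flow along one $\hat X_{i,a}$ for a time in $[-1,1]$. Then $T^m\chi(x)>0$ exactly when we can force the endpoint into the open unit ball.

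Identify $\hat X_{i,a}$ with a vector $k_{i,a}\in\mathbb R^d$. By Fact B.1, there is a Lipschitz path $\phi:[0,1]\to\mathbb R^d$ with $\phi(0)=0$ whose derivative, used as a control, steers $x$ to $0$. At move $l$, let $e$ be $\phi(l/m)$ minus the sum of our earlier moves. Play the longest orthogonal projection of $e$ onto the lines $\mathbb Rk_{i,a}$.

Each frame spans $\mathbb R^d$, so this move multiplies $\|e\|$ by at most a fixed factor below $1$. Hence all errors and moves are $O(1/m)$. The resulting piecewise constant controls are bounded, and their integrals converge uniformly to $\phi$, whatever the opponent does. Integrating the triangular system one coordinate at a time shows that the endpoints converge to $0$, uniformly over the opponent's choices. ∎

Set
$$\epsilon=\tfrac12\min_{\|x\|\le1}g(x),\qquad B=\{g>\epsilon\},\qquad\varphi=(g-\epsilon)_+,\qquad d\mu\propto\varphi\,dx .$$
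Then $B$ is bounded and open, and $T\varphi\ge\epsilon$ on $B$.

**Lemma B.2.** There are $L$ and $\beta$ such that, for all small $\rho$, the integral curves of the $X_{i,a}^\rho$ define an $(L,\beta)$-connected line system on $(B,\mu)$.

*Proof.* All constants below are independent of small $\rho$ and of the core $G$.

*Step 1: the lines.* For $X=X_{i,a}$, choose a linear function $\ell$ with $\hat X\ell=1$. The map $(y,u)\mapsto e^{u\hat X}y$ is a diffeomorphism from $\ker\ell\times\mathbb R$ onto $\mathbb R^\nu$. For small $\rho$, the map $(y,u)\mapsto e^{uX^\rho}y$ is therefore a diffeomorphism from a fixed large rectangle onto a neighbourhood of $\bar B$.

The lines are the intersections of $B$ with the curves of constant $y$; they need not be connected. Flow times within a line are bounded. The conditional law on a line has density in $u$ proportional to $\varphi$ times a Jacobian that is bounded above and below.

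*Step 2: one move within a core.* Suppose a line through $x\in G$ contains a point with $\varphi\ge\kappa>0$. Uniform continuity bounds $\int\varphi\,du$ on this line from below. Since $G$ is a core, it carries a fixed fraction of that integral. Hence there is $\kappa'=\kappa'(\kappa)>0$ such that the flow times leading from $x$ into $G\cap\{\varphi\ge\kappa'\}$ have measure at least $\kappa'$.

Fix $i$. Because $T\varphi\ge\epsilon$ on $B$, every $x\in G$ lies on an $(i,a)$-line containing a point with $\varphi\ge\epsilon/2$. So one step leads from $x$ to some $x_1\in G$ at which $\varphi$ is bounded below.

*Step 3: every core point reaches a large set.* By Fact B.1, compactness of $\bar B$ and concatenation, there is a word $a_1,\dots,a_Q$ such that, for every $y\in\bar B$,
$$\hat\Phi_y(u)=e^{u_Q\hat X_{i,a_Q}}\cdots e^{u_1\hat X_{i,a_1}}y$$
has rank $\nu$ at some $u$. This map is polynomial, so it has rank $\nu$ almost everywhere. Let $\Phi_y^\rho$ be the same map for the fields $X^\rho_{i,a}$.

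Apply Step 2 successively $Q$ times, starting at $x_1$. This gives a set $U$ in a fixed cube, of measure at least $\kappa_1>0$, whose chains stay in $G$ and end in a fixed compact set $B'=\{\varphi\ge\kappa_2\}\subset B$.

The measure of the part of the cube where the $\nu$-th singular value of $\nabla\hat\Phi_y$ is at most $\varsigma$ is upper semicontinuous in $y$, and decreases to zero with $\varsigma$. By Dini's theorem, it is below $\kappa_1/2$ for a fixed $\varsigma>0$ and all $y\in\bar B$.

On the rest of $U$, the map $\Phi_{x_1}^\rho$ has $\nu$-th singular value at least $\varsigma/2$, and its second derivatives are bounded. Divide the cube into a fixed number of small cubes. On each one that meets this part of $U$, the map is injective on suitable $\nu$-dimensional coordinate slices, with Jacobian bounded below. By Fubini's theorem, $\Phi_{x_1}^\rho(U)$ has Lebesgue measure at least a constant $v>0$.

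Thus every $x\in G$ reaches a subset of $B'$ of measure at least $v$ by $i$-chains in $G$ with $Q+1$ steps.

*Step 4: most pairs in $B'$ are joined.* Let $x,x'\in B'$. By Lemma B.1, steps along the $\hat X_{i,a}$ that at least double $g$ lead from each of them to the closed unit ball. A slightly larger open ball lies in $B$, and Fact B.1 applies there. This gives a chain from $x$ to $x'$ for the limit fields, with all vertices in $B$, whose endpoint map has full rank at its flow times $u^*$.

Now let $\Phi^\rho$ denote the endpoint map of this word. Take a small neighbourhood $O$ of $(x,u^*)$ on which all vertices stay in a compact subset of $B$. For fixed $u$, each vertex is a diffeomorphic image of the starting point $y$, with Jacobian bounded below. Hence the set of $(y,u)\in O$ with some vertex outside $G$ has measure at most $C\mu(B\setminus G)$.

By the inverse function theorem, $(y,u)\mapsto(y,\Phi^\rho_y(u))$ sends Lebesgue measure on $O$ to a measure that dominates a fixed positive multiple of Lebesgue measure on a fixed neighbourhood of $(x,x')$. So the pairs in that neighbourhood that are not joined by such a chain in $G$ have measure at most $C\mu(B\setminus G)$.

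Finitely many of these neighbourhoods cover $B'\times B'$. Thus there are $L'$ and $C'$ such that all pairs in $B'\times B'$, except a set of measure at most $C'\mu(B\setminus G)$, are joined by an $i$-chain in $G$ with at most $L'$ steps.

Choose $\beta\le1/2$ with $C'\beta<v^2$. If $\mu(G)\ge1-\beta$, the product of any two sets from Step 3 contains a joined pair. Therefore $L=L'+2Q+2$ works for sensor $i$. Taking the largest $L$ and the smallest $\beta$ over the sensors proves the lemma. ∎
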